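\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bV}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cD}{\mathcal{D}}
\allowdisplaybreaks

\begin{document}

\title{The Exact Instrument Strength Needed for Group Identification and Variable Selection in Multivariable Mendelian Randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multivariable Mendelian randomization (MVMR) is increasingly applied to exposures whose genetic associations are nearly collinear. Wu, Davies and Ye showed that their estimator MVMR-PACS recovers the causal exposures and their grouping when the smallest eigenvalue of the instrument strength matrix grows faster than $\sqrt p$, where $p$ is the number of instruments. They left open whether this condition can be relaxed. Here we replace it by a weaker condition that is necessary and sufficient. We define a separation parameter $\kappa_n$, which can diverge when the strength matrix is singular, and an estimator, MVMR-SPS. For a fixed number of exposures, MVMR-SPS is selection consistent and asymptotically normal whenever $\kappa_n\to\infty$, and otherwise no rule that controls false selections is consistent over all designs with the given strength matrix. When the variance ratios are common to all instruments, the threshold at false selection level $\alpha\to0$ is $\kappa_n^2=2\log(1/\alpha)$, including the constant. The asymptotic variance never exceeds the earlier oracle variance and can be smaller by an unbounded factor. The guarantees extend to a growing number of exposures and to collinear clusters with unequal effects. We also show that MVMR-PACS itself can select consistently with a singular strength matrix.
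\end{abstract}

\section{Introduction}

In multivariable Mendelian randomization (MVMR), the associations of $p$ genetic variants (SNPs) with $K$ exposures and an outcome are combined to learn the direct effect of each exposure. Molecular exposures often share most of their genetic determinants. Some linear combinations of them are then barely instrumented, and a realistic goal is to find \emph{signal-groups}, that is, sets of exposures whose effects have a common nonzero magnitude.

Wu, Davies and Ye \cite{WDY} proposed MVMR-PACS for this purpose. It adds the pairwise penalty of Sharma, Bondell and Zhang \cite{SBZ} to a debiased inverse-variance weighted (IVW) loss \cite{YSK,WKY}. Their Theorem~1 states that the estimator finds the signal-groups with probability tending to one, and that it has the same normal limit as the debiased IVW estimator that knows the groups. Let $\mu_{\min}$ and $\mu_{\max}$ be the extreme eigenvalues of the instrument strength matrix. The theorem treats fixed $K$ and requires:
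\begin{enumerate}
\item[i] \emph{Strength in every direction}: $\mu_{\min}/\sqrt p\to\infty$;
\item[ii] \emph{No dominant SNP}: the strength of each SNP is $o(\mu_{\min}+p)$;
\item[iii] \emph{Tuning}: the penalty level $\lambda_n$ and weight exponent $\tau$ satisfy $\lambda_n/r_n\to0$, $\lambda_nr_n^{\tau-1}\to\infty$ and $\lambda_nr_n^{\tau+1}/\mu_{\max}\to\infty$, where $r_n=\mu_{\min}/\sqrt{\mu_{\min}+p}$.
\end{enumerate}
Under the first condition every individual effect can be estimated consistently without any grouping \cite{WKY}. The theorem therefore excludes the designs in which grouping matters most. In the lipoprotein analysis of \cite{WDY}, the estimate of $\mu_{\min}/\sqrt p$ is negative, and the authors name the relaxation of this condition as an open problem.

Several lines of work bear on the question. Pfister and Peters \cite{PP} showed that sparse effects can be identified from a rank-deficient first stage, and they select the smallest support accepted by an Anderson--Rubin test. Huang, Pfister and Bowden \cite{HPB} adapted this idea to summary data using the $Q$ statistic. Both papers keep the instruments fixed in number and strong. Schur et al.\ \cite{Schur} allow many instruments and identify sparse effects under a restricted nullspace condition on a limiting strength matrix. These works do not treat grouping. For grouping in ordinary regression, where the design is observed without error, Wang et al.\ \cite{Wang} give separation conditions that are optimal up to constants. For a single exposure, Mikusheva and Sun \cite{MS} proved that consistent testing needs strength of larger order than $\sqrt p$. To our knowledge, the strength needed for group identification with many weak instruments has not been determined.

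Here we determine it. We introduce a score-based pattern search, MVMR-SPS, which reports the simplest grouping found in a confidence set. The search principle is that of \cite{PP,HPB}, and combining score and Anderson--Rubin information is a classical idea in weak instrument testing \cite{Moreira}. Our confidence set uses the $K+1$ debiased covariances of the residual with all exposures and with the outcome, including the exposures that a candidate model omits. The main finding is that the noncentrality of these moments is the exact limit for group identification.

We establish the oracle property of MVMR-SPS under a single strength condition implied by condition~i (Theorem~\ref{thm:oracle}), together with a matching impossibility result for every strength matrix (Theorem~\ref{thm:sharp}). We then treat clusters of indistinguishable exposures with unequal effects (Theorem~\ref{thm:cluster}). Finally, we prove a theorem for MVMR-PACS itself that contains Theorem~1 of \cite{WDY}, drops condition~ii and weakens conditions~i and~iii (Theorem~\ref{thm:pacs}).

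\section{Results}

\subsection{Overview of MVMR-SPS}

The \emph{pattern} of an effect vector records which entries vanish and which are equal or opposite. MVMR-SPS tests each candidate effect vector, keeps those that are not rejected, and reports the retained pattern with the fewest signal-groups. It then estimates the group effects from the same $K+1$ moments.

Call $b$ a \emph{rival} of the true effect vector $\beta^*$ if it has a different pattern and no more signal-groups. Let $\mu_i$ and $q_i$ be the eigenvalues and eigenvectors of the strength matrix $M$. For bounded $\beta^*$, the separation parameter satisfies
\begin{equation}\label{eq:informal}
\kappa_n^2\asymp\inf_{b\ \mathrm{rival}}\ \frac1{1+\|b\|^2}\sum_{i=1}^K\frac{\mu_i^2}{\mu_i+p}\,\{q_i^T(b-\beta^*)\}^2 .
\end{equation}
Condition~i asks every factor $\mu_i^2/(\mu_i+p)$ to diverge. In \eqref{eq:informal}, it is enough that each rival differs from the truth along some well-instrumented direction. Table~\ref{tab} compares the guarantees.

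\begin{table}[ht]
\centering\small
\caption{Guarantees for group identification. The first row is for fixed $K$, and $\mu_g$ is the smallest eigenvalue of the strength matrix of the true signal-groups.}\label{tab}
\begin{tabular}{p{3.3cm}p{3.2cm}p{3.8cm}p{3.7cm}}
\toprule
& MVMR-PACS \cite{WDY} & MVMR-PACS, Theorem~\ref{thm:pacs} & MVMR-SPS, Theorems~\ref{thm:oracle}--\ref{thm:sharp}\\
\midrule
Strength condition & $\mu_{\min}/\sqrt p\to\infty$ & $\mu_g/\sqrt p\to\infty$ and an accurate ridge start & $\kappa_n\to\infty$ (necessary and sufficient)\\
Singular $M$ & excluded & allowed & allowed\\
Dominant SNPs & excluded & allowed & allowed\\
Tuning uses $\mu_{\max}$ & yes & yes & no\\
$K$ & fixed & fixed & may diverge\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Designs with singular or nearly singular strength}\label{sec:examples}

In the following examples $K$ and $\beta^*$ are fixed. The claims are verified in Supplementary Section~\ref{sec:pfex}.

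\paragraph{Example 1: few genetic factors.} Suppose $\beta^*$ has $L$ signal-groups and $M=\mu A^TA$, where $A$ is a fixed $(L+1)\times K$ matrix. For almost every $A$, we have $\kappa_n\to\infty$ as soon as $\mu/\sqrt p\to\infty$. Thus eight genetic factors in general position suffice to recover seven signal-groups among 32 exposures, although 24 eigenvalues of $M$ are zero.

\paragraph{Example 2: improving on the oracle.} Let $\beta^*=(1,0,0)^T$, and let $x_1,x_2,x_3\in\R^p$ be the standardized SNP-exposure associations. Suppose $x_2$ and $x_3$ are orthogonal with squared length $p$, and $x_1=p^{-1/3}(x_2+2x_3)$. The causal exposure has strength $5p^{1/3}=o(\sqrt p)$. The oracle variance of \cite{WDY} grows like $p^{1/3}$, and the $Q$ test has asymptotically no power against the model with no effects. Nevertheless $\kappa_n^2\asymp p^{1/3}$. MVMR-SPS selects the correct model and has asymptotic variance of order $p^{-1/3}$. The non-causal exposures help because they reveal which SNPs move the causal one, much as correlated traits do in multi-trait association studies \cite{MTAG}.

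\paragraph{Example 3: collinear clusters with unequal effects.} Partition the exposures into clusters with $0$--$1$ membership matrix $B$. Let $M=B^TAB+\mathrm{diag}(\nu_1,\dots,\nu_K)$, where $A\succeq\mu I$, $\mu/\sqrt p\to\infty$, and the $\nu_k\ge0$ are constant within clusters. If $\max_k\nu_k=O(\sqrt p)$, contrasts within clusters are weakly instrumented. Let $\beta^\circ$ replace each true effect by its cluster average, and suppose $\beta^\circ\neq0$. When restricted to vectors that are constant on clusters, MVMR-SPS recovers the pattern of $\beta^\circ$ and is asymptotically normal. If $\max_k\nu_k=o(\sqrt p)$, the limit is centered at the cluster averages. The clusters can be learned by thresholding debiased genetic correlations at a level that separates, by a fixed margin, the correlations within clusters from those between clusters.

\section{Discussion}

We have shown that the difficulty of identifying signal-groups is governed by $\kappa_n$. The smallest eigenvalue of the strength matrix can be zero without harm. Example~2 shows that even the strength of the true groups need not exceed $\sqrt p$. It also shows that exposures found to be non-causal should be kept in the estimating equations, since discarding them can cost an unbounded factor in variance.

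These results have several limitations. First, MVMR-SPS searches over a number of patterns that grows at least exponentially in $K$. We do not give a polynomial-time method that attains the threshold. The convex estimator MVMR-PACS is covered by Theorem~\ref{thm:pacs}, but only when its ridge start is consistent, which requires $\beta^*$ to be nearly orthogonal to the weak directions.

Second, the constant in Theorem~\ref{thm:sharp} is exact when the variance ratios are the same for all SNPs. This holds approximately when each study has the same sample size at every SNP. Otherwise the two bounds differ by an explicit constant factor. For diverging $K$, we leave the range $\kappa_n^2=O(K)$ open.

Third, as in \cite{WDY}, we assume valid independent instruments and Gaussian summary statistics with known variances. The results are theoretical, and we have not evaluated finite-sample performance on simulated or real data.

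\section{Methods}

\subsection{Model and identification}

Let $\gamma_j\in\R^K$ and $\Gamma_j$ be the associations of SNP $j$ with the exposures and the outcome. The causal model is
\begin{equation}\label{eq:model}
\Gamma_j=\gamma_j^T\beta^*,\qquad j=1,\dots,p .
\end{equation}
The \emph{design} $\Pi$ is the $p\times K$ matrix with rows $\gamma_j^T$. We make no assumption on its rank.

Let $\cD$ consist of the coordinate vectors $e_k$ and the vectors $e_k\pm e_m$, $k<m$. The pattern of $b\in\R^K$ is the subspace
\[
F(b)=\{x\in\R^K:\ u^Tx=0\text{ for every }u\in\cD\text{ with }u^Tb=0\}.
\]
Its dimension is the number of distinct nonzero values of $|b_k|$, which is the number of signal-groups. The event $F(\hat\beta)=F(\beta^*)$ is the event $\mathcal B_n=\mathcal B$ of \cite{WDY}.

We take $\beta^*\ne0$ and write $L=\dim F(\beta^*)$. Let $G$ be the $L\times K$ signed membership matrix of the groups, with first nonzero entry $+1$ in each row. Then $F(\beta^*)=\{G^Ta:a\in\R^L\}$ and $\beta^*=G^T\bar\beta^*$, where $\bar\beta^*$ holds the group effects.

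The analyst specifies a closed set $\Theta\subseteq\R^K$ of candidate effects. The default is $\R^K$. A ball encodes a bound on the effects, and a subspace enforces known groupings. We assume $\beta^*\in\Theta$ except in Theorem~\ref{thm:cluster}. A rival is a vector $b\in\Theta$ with $F(b)\ne F(\beta^*)$ and $\dim F(b)\le L$.

\subsection{Two-sample summary-data MVMR}

We observe estimates $\hat\gamma_j$ and $\hat\Gamma_j$ with variances $\Sigma_{Xj}$ and $\sigma_{Yj}^2$. Put
\[
z_j=\frac1{\sigma_{Yj}}\begin{pmatrix}\hat\gamma_j\\ \hat\Gamma_j\end{pmatrix},\qquad
\zeta_j=\frac1{\sigma_{Yj}}\begin{pmatrix}\gamma_j\\ \Gamma_j\end{pmatrix},\qquad
\Lambda_j=\begin{pmatrix}\Sigma_{Xj}/\sigma_{Yj}^2&0\\0&1\end{pmatrix}.
\]
All quantities may depend on the sample size index $n$ unless they are said to be fixed. Norms are Euclidean or operator norms.

\begin{assumption}\label{as}
The $z_j$ are independent, $z_j\sim N(\zeta_j,\Lambda_j)$, and \eqref{eq:model} holds. The variances are known, and the eigenvalues of every $\Lambda_j$ lie in $[1/c_0,c_0]$ for a fixed $c_0\ge1$. As $n\to\infty$, $p\to\infty$ and $K/p\to0$.
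\end{assumption}

For fixed $K$, this follows from Assumption~1 of \cite{WDY}. With $W=\mathrm{diag}(\sigma_{Yj}^{-2})$, the strength matrix is $M=\Pi^TW\Pi$. Its extreme eigenvalues $\mu_{\min}$ and $\mu_{\max}$ have the same orders as $\mu_{n,\min}$ and $\mu_{n,\max}$ in \cite{WDY}. We also write $M_g=GMG^T$, with smallest eigenvalue $\mu_g$, and
\[
N=\sum_j\zeta_j\zeta_j^T=(I,\beta^*)^TM(I,\beta^*),\qquad \hat N=\sum_j(z_jz_j^T-\Lambda_j).
\]

\subsection{MVMR-SPS}

For $b\in\R^K$ let $v_b=(-b^T,1)^T$. The vector $\hat Nv_b$ has mean zero at $b=\beta^*$. Its first $K$ entries form the debiased IVW score, and $v_b^T\hat Nv_b$ is a centered residual sum of squares. Extending the variance formula of \cite{WKY} by one coordinate, define
\[
\hat\bS(v)=\sum_j\big\{(v^T\Lambda_jv)z_jz_j^T+\Lambda_jvv^T\Lambda_j\big\},\qquad \bS(v)=E\,\hat\bS(v).
\]
Write $\hat\bS_b=\hat\bS(v_b)$ and $\bS_b=\bS(v_b)$. The test statistic, its population version and the separation parameter are
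\[
\hat\kappa(b)=\|\hat\bS_b^{-1/2}\hat Nv_b\|,\qquad \kappa(b)=\|\bS_b^{-1/2}Nv_b\|,\qquad \kappa_n=\inf_{b\ \mathrm{rival}}\kappa(b).
\]
Given a threshold $t_n$, MVMR-SPS has two steps.
\begin{enumerate}
\item \emph{Selection.} Consider the patterns $F(b)$ of all $b\in\Theta$ with $\hat\kappa(b)\le t_n$. If exactly one of them has the least dimension, report it as $\hat F$. Otherwise abstain.
\item \emph{Estimation.} Compute the two-step method of moments estimator \cite{Hansen}
\[
\tilde b=\argmin_{b\in\hat F}\|\hat\bS_0^{-1/2}\hat Nv_b\|,\qquad
\hat\beta=\argmin_{b\in\hat F}\|\hat\bS_{\tilde b}^{-1/2}\hat Nv_b\| .
\]
Both are linear least squares problems. Let $\hat a$ be the group effects of $\hat\beta$.
\end{enumerate}

\subsection{Theoretical analysis}

All proofs are in the Supplement.

\subsubsection{MVMR-SPS}

Let $H=(G,0)^T$, a $(K+1)\times L$ matrix, and put
\[
\cI=H^TN\bS_{\beta^*}^{-1}NH,\qquad \hat\cI=H^T\hat N\hat\bS_{\tilde b}^{-1}\hat NH,\qquad \bV_g=H^T\bS_{\beta^*}H .
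\]
Expanding the last product gives the matrix $\bV_g$ of \cite{WDY}, whose oracle variance is $M_g^{-1}\bV_gM_g^{-1}$.

\begin{theorem}[Oracle properties of MVMR-SPS]\label{thm:oracle}
Under Assumption~\ref{as}, suppose $t_n/\sqrt K\to\infty$ and $\limsup t_n/\kappa_n<1$. Then:
\begin{enumerate}
\item Consistency in selection and grouping: $P\{\hat F=F(\beta^*)\}\to1$.
\end{enumerate}
Suppose also that $\|\beta^*\|=O(1)$, $K/\kappa_n\to0$, $K^2/p\to0$, and $\Theta$ contains $\{b\in F(\beta^*):\|b\|\le2\|\beta^*\|\}$. Then:
\begin{enumerate}\setcounter{enumi}{1}
\item Asymptotic normality: for every sequence of unit vectors $w\in\R^L$,
\[
w^T\cI^{1/2}(\hat a-\bar\beta^*)\xrightarrow{D}N(0,1),\qquad\text{and}\qquad \|\cI^{-1/2}\hat\cI\,\cI^{-1/2}-I\|\xrightarrow{P}0 .
\]
\item Comparison with the oracle: $\cI^{-1}\preceq M_g^{-1}\bV_gM_g^{-1}$.
\end{enumerate}
\end{theorem}

For fixed $K$ and $\beta^*$ and $\Theta=\R^K$, all conditions hold when $\kappa_n\to\infty$ and $t_n$ diverges slowly enough. The next result proves \eqref{eq:informal} and relates $\kappa_n$ to condition~i.

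\begin{proposition}\label{prop}
Let $J=M(M+pI)^{-1}M$ and $h=b-\beta^*$. Then
\[
\frac1{2c_0^2}\,\frac{h^TJh}{1+\|b\|^2}\ \le\ \kappa(b)^2\ \le\ c_0^2(1+\|\beta^*\|^2)\frac{h^TJh}{1+\|b\|^2}.
\]
If $K$ and $\beta^*$ are fixed and $h^TMh\ge\mu\|h\|^2$ for every rival $b$, then $\kappa_n\ge c\mu/\sqrt{\mu+p}$ for a constant $c>0$. In particular, $\kappa_n\ge c\,r_n$.
\end{proposition}

\subsubsection{The sharp threshold}

A rule that always outputs $F(\beta^*)$ is trivially correct at $\beta^*$, so a converse must restrict errors elsewhere. Consider rules that report a pattern or abstain, possibly at random. We say that a rule has \emph{level} $\alpha$ if, for every design and every true effect $\beta\in\Theta$,
\[
P\{\text{the rule reports some }F\ne F(\beta)\text{ with }\dim F\ge\dim F(\beta)\}\le\alpha .
\]
Such a rule is free to abstain or to underfit when the data are uninformative.

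Let $\omega\ge1$ be a constant such that $\Lambda_0\preceq\Lambda_j\preceq\omega\Lambda_0$ for all $j$ and some matrix $\Lambda_0$. One can take $\omega=1$ when $\Sigma_{Xj}/\sigma_{Yj}^2$ does not depend on $j$, and $\omega=c_0^2$ in all cases.

\begin{theorem}[Sharp threshold]\label{thm:sharp}
Under Assumption~\ref{as}, let $\ell_n=\log(1/\alpha_n)$ satisfy $K/\ell_n\to0$ and $\ell_n/p\to0$. Fix $\epsilon\in(0,1)$.
\begin{enumerate}
\item With $t_n^2=(2+\epsilon)\ell_n$, MVMR-SPS has level $\alpha_n$ for all large $n$. If $\kappa_n^2\ge(2+2\epsilon)\ell_n$, it reports $F(\beta^*)$ with probability tending to one.
\item Suppose $\omega^2\kappa_n^2\le(2-\epsilon)\ell_n$. For every sequence of rules of level $\alpha_n$, there are designs $\Pi'$ with $\Pi'^TW\Pi'=M$ such that, under $(\Pi',\beta^*)$, the probability of reporting $F(\beta^*)$ tends to zero.
\end{enumerate}
\end{theorem}

Part 2 holds for each given sequence $(M,\beta^*)$, and it applies even to rules tailored to that sequence.

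\begin{corollary}\label{cor}
Under Assumption~\ref{as}, let $K$ be fixed. There are rules with level tending to zero that report $F(\beta^*)$ with probability tending to one, uniformly over designs with strength matrix $M$, if and only if $\kappa_n\to\infty$.
\end{corollary}

\subsubsection{Signal-groups and estimand when exposures are indistinguishable}

When $\Theta$ forces collinear exposures to share an effect, $\beta^*$ may lie outside $\Theta$. The target is then a grouped vector that the data cannot distinguish from $\beta^*$.

\begin{theorem}\label{thm:cluster}
Let $\beta^\circ\in\Theta$ be nonzero with $\kappa(\beta^\circ)=O(1)$. Keep $N$, $\bS(\cdot)$ and $\kappa(\cdot)$ unchanged, and define the rivals, $\kappa_n$, $G$, $H$, $\cI$ and $\bar\beta^\circ$ from $\beta^\circ$ in place of $\beta^*$. Under the conditions of Theorem~\ref{thm:oracle} with this replacement, part~1 holds for $F(\beta^\circ)$, and part~2 holds with center
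\[
a^\dagger=\cI^{-1}H^TN\bS_{\beta^\circ}^{-1}N\begin{pmatrix}\beta^*\\0\end{pmatrix}.
\]
Moreover $\|\cI^{1/2}(a^\dagger-\bar\beta^\circ)\|\le\kappa(\beta^\circ)$, so the center may be taken to be $\bar\beta^\circ$ if $\kappa(\beta^\circ)\to0$.
\end{theorem}

\subsubsection{MVMR-PACS}

Let $\hat M$ be the upper left $K\times K$ block of $\hat N$, let $\hat m=\sum_j\hat\gamma_j\hat\Gamma_j/\sigma_{Yj}^2$, and let $\hat M_+$ be a positive semidefinite matrix nearest to $\hat M$ in the entrywise maximum norm. The estimator of \cite{WDY} minimizes
\[
\mathcal L(b)=\tfrac12b^T\hat M_+b-\hat m^Tb+\lambda_n\sum_{u\in\cD}w_u|u^Tb|,\qquad w_u=c_u|u^T\tilde\beta|^{-\tau},
\]
where $\tilde\beta=(\hat M_++\phi_nI)^{-1}\hat m$ is a ridge estimator and the $c_u$ are correlation factors. In \cite{WDY} the $c_u$ have finite positive limits. We need only $1/c_u=O_p(1)$ when $u^T\beta^*=0$, and $c_u=O_p(1)$ otherwise. Put
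\[
\delta_n=\|\phi_n(M+\phi_nI)^{-1}\beta^*\|+\frac{\sqrt{\mu_{\min}+\phi_n+p}}{\mu_{\min}+\phi_n},\qquad
s_n=\sqrt{\frac{\mu_{\max}(\mu_g+p)}{\mu_g}} .
\]
If $\phi_n$ depends on the data, conditions on $\delta_n$ are read in probability.

\begin{theorem}[Oracle properties of MVMR-PACS]\label{thm:pacs}
Under Assumption~\ref{as}, let $K$, $\beta^*$ and $\tau>0$ be fixed. Suppose
\[
\mu_g/\sqrt p\to\infty,\qquad \lambda_n/\sqrt{\mu_g+p}\to0,\qquad \lambda_n\delta_n^{-\tau}/s_n\to\infty .
\]
\begin{enumerate}
\item With probability tending to one, $\mathcal L$ has a unique minimizer, and its pattern is $F(\beta^*)$.
\item The debiased IVW estimate $\check a$, refitted on the selected groups, satisfies
\[
\bV_g^{-1/2}M_g(\check a-\bar\beta^*)\xrightarrow{D}N(0,I_L).
\]
The group effects of the minimizer itself have this limit if $\mu_{\min}/\sqrt p\to\infty$ or $\mu_g/p\to\infty$.
\end{enumerate}
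\end{theorem}

This contains Theorem~1 of \cite{WDY}. Their ridge parameter is $o_p(\sqrt{\mu_{\min}+p})$, which gives $\delta_n=O_p(1/r_n)$. Since $\mu_g\ge\mu_{\min}$, we also have $r_n\le\sqrt{\mu_g+p}$ and $s_n\le\mu_{\max}/r_n$. Hence conditions~i and~iii imply ours.

\subsubsection{Choices of tuning parameters}

For fixed $K$, \eqref{eq:clt} and Lemma~\ref{lem:unif} below show that $\hat\kappa(\beta^*)^2\xrightarrow{D}\chi^2_{K+1}$ at every instrument strength. Taking $t_n^2$ to be the upper $\alpha$ quantile of this law therefore gives MVMR-SPS asymptotic level $\alpha$.

For MVMR-PACS, suppose $\mu_g\asymp\mu_{\max}\asymp p$ and $\beta^*$ lies in the span of eigenvectors of $M$ with eigenvalues of order $p$. This covers Example~3 when $A$ has eigenvalues of order $p$ and the effects are constant within clusters. The choice $\phi_n=p^{3/4}$ gives $\delta_n=O(p^{-1/4})$. Theorem~\ref{thm:pacs} then applies for every $\tau>0$ and $p^{1/2-\tau/4}\ll\lambda_n\ll p^{1/2}$, even if $\mu_{\min}=0$.

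\begin{thebibliography}{99}\small
\bibitem{WDY} Y. Wu, N. M. Davies and T. Ye. Group identification and variable selection in multivariable Mendelian randomization with highly-correlated exposures. arXiv:2511.12375, 2025.
\bibitem{SBZ} D. B. Sharma, H. D. Bondell and H. H. Zhang. Consistent group identification and variable selection in regression with correlated predictors. \emph{J. Comput. Graph. Statist.} 22, 2013.
\bibitem{YSK} T. Ye, J. Shao and H. Kang. Debiased inverse-variance weighted estimator in two-sample summary-data Mendelian randomization. \emph{Ann. Statist.} 49, 2021.
\bibitem{WKY} Y. Wu, H. Kang and T. Ye. A more credible approach to multivariable Mendelian randomization. arXiv:2402.00307, 2024.
\bibitem{PP} N. Pfister and J. Peters. Identifiability of sparse causal effects using instrumental variables. \emph{Uncertainty in Artificial Intelligence}, 2022.
\bibitem{HPB} S. Huang, N. Pfister and J. Bowden. Sparse causal effect estimation using two-sample summary statistics in the presence of unmeasured confounding. arXiv:2410.12300, 2024.
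\bibitem{Schur} F. Schur, N. Pfister, P. Ding, S. Mukherjee and J. Peters. Many experiments, few repetitions, unpaired data, and sparse effects: is causal inference possible? arXiv:2601.15254, 2026.
\bibitem{Wang} W. Wang, S. Wu, Z. Zhu, L. Zhou and P. X.-K. Song. Supervised homogeneity fusion: a combinatorial approach. arXiv:2201.01036, 2022.
\bibitem{MS} A. Mikusheva and L. Sun. Inference with many weak instruments. \emph{Rev. Econ. Stud.} 89, 2022.
\bibitem{Moreira} M. J. Moreira. A conditional likelihood ratio test for structural models. \emph{Econometrica} 71, 2003.
\bibitem{MTAG} P. Turley et al. Multi-trait analysis of genome-wide association summary statistics using MTAG. \emph{Nat. Genet.} 50, 2018.
\bibitem{Hansen} L. P. Hansen. Large sample properties of generalized method of moments estimators. \emph{Econometrica} 50, 1982.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
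\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{AMS} D. W. K. Andrews, M. J. Moreira and J. H. Stock. Optimal two-sided invariant similar tests for instrumental variables regression. \emph{Econometrica} 74, 2006.
\bibitem{Wai} M. J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \emph{IEEE Trans. Inform. Theory} 55, 2009.
\end{thebibliography}

\clearpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\begin{center}\LARGE Supplement\end{center}

\section{Proofs}

Throughout, $d=K+1$, and $c,C$ are positive constants that may change from line to line.

\subsection{Preliminary lemmas}

Put $\Omega=N+pI$ and define the seminorm $[v]=\|\Omega^{-1/2}Nv\|$. Since
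\[
\bS(v)=\sum_j\{(v^T\Lambda_jv)(\zeta_j\zeta_j^T+\Lambda_j)+\Lambda_jvv^T\Lambda_j\},
\]
the eigenvalue bounds on $\Lambda_j$ give
\begin{equation}\label{eq:equiv}
c_0^{-2}\|v\|^2\Omega\preceq\bS(v)\preceq2c_0^2\|v\|^2\Omega,\qquad
\frac{[v_b]}{\sqrt2c_0\|v_b\|}\le\kappa(b)\le\frac{c_0[v_b]}{\|v_b\|}.
\end{equation}
The identity $\Omega^{1/2}v=\Omega^{-1/2}Nv+p\Omega^{-1/2}v$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:omega}
\|\Omega^{1/2}v\|\le[v]+\sqrt p\,\|v\|,\qquad v^TNv\le[v]^2+\sqrt p\,[v]\,\|v\| .
\end{equation}
The first lemma is standard.

\begin{lemma}\label{lem:quad}
Let $Y=l^Tg+g^TAg-\tr A$, where $g\sim N(0,I)$ and $A$ is symmetric. Let $\sigma^2=\mathrm{var}(Y)$. Then $P(|Y|>\sigma\sqrt{2x}+2\|A\|x)\le2e^{-x}$ for $x\ge0$. Along any sequence with $\|A\|/\sigma\to0$, we have $Y/\sigma\xrightarrow{D}N(0,1)$.
\end{lemma}

\begin{proof}
Rotate so that $A=\mathrm{diag}(a_i)$. Then $\sigma^2=\sum_i(l_i^2+2a_i^2)$. For $\theta=2|s|\|A\|<1$,
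\[
\log Ee^{sY}=\sum_i\Big\{\frac{s^2l_i^2}{2(1-2sa_i)}+\sum_{k\ge2}\frac{(2sa_i)^k}{2k}\Big\},
\]
and this differs from $s^2\sigma^2/2$ by at most $\frac{\theta}{1-\theta}\,s^2\sigma^2/2$. The limit law follows. We also obtain $\log Ee^{sY}\le s^2\sigma^2/\{2(1-2|s|\|A\|)\}$, and the stated inequality is the corresponding sub-gamma tail bound \cite[Section 2.4]{BLM}.
\end{proof}

With $\varepsilon_j=z_j-\zeta_j$, write $\hat N-N=U+R$, where
\[
U=\sum_j(\zeta_j\varepsilon_j^T+\varepsilon_j\varepsilon_j^T-\Lambda_j),\qquad R=\sum_j\varepsilon_j\zeta_j^T .
\]
By \eqref{eq:model}, $Nv_{\beta^*}=Rv_{\beta^*}=0$. The Gaussian moment formulas give $\mathrm{cov}(Uv)=\bS(v)$ for every $v$. The variable $w^TUv$ has the form in Lemma~\ref{lem:quad}, with a block diagonal $A$ of norm at most $c_0\|w\|\|v\|$. Hence, by \eqref{eq:equiv}, for every $v\neq0$ and unit vector $e$,
\begin{equation}\label{eq:clt}
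e^T\bS(v)^{-1/2}Uv\ \text{ satisfies Lemma~\ref{lem:quad} with }\ \sigma=1,\quad\|A\|\le c_0^2/\sqrt p .
\end{equation}
This variable is therefore asymptotically standard normal, with no condition on individual SNPs.

\begin{lemma}\label{lem:unif}
There are $c,C>0$ depending only on $c_0$ such that the following holds for arbitrary means $\zeta_j$. Let $x\ge0$ and $y=d+x\le cp$. With probability at least $1-4e^{-x}$, simultaneously for all $v$ and $b$:
\begin{enumerate}
\item[(a)] $\|\Omega^{-1/2}(\hat N-N)\Omega^{-1/2}\|\le C\sqrt{y/p}$;
\item[(b)] $\|\Omega^{-1/2}\{\hat\bS(v)-\bS(v)\}\Omega^{-1/2}\|\le C\sqrt{y/p}\,\|v\|^2$;
\item[(c)] $\|\Omega^{-1/2}(\hat N-N)v\|\le C\sqrt y\,(\|v\|+[v]/\sqrt p)$;
\item[(d)] $|\hat\kappa(b)-\kappa(b)|\le C\sqrt y\,\{1+\kappa(b)/\sqrt p\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a unit vector $e$ and weights $a_j\in[0,c_0]$, and put $w=\Omega^{-1/2}e$. Then $\sum_j(w^T\zeta_j)^2\le1$ and $\|w\|^2\le1/p$. The variable $Y=\sum_ja_j\{(w^Tz_j)^2-E(w^Tz_j)^2\}$ satisfies Lemma~\ref{lem:quad} with $\|A\|\le C/p$ and
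\[
\sigma^2=\sum_ja_j^2\{4(w^T\zeta_j)^2w^T\Lambda_jw+2(w^T\Lambda_jw)^2\}\le C/p .
\]
Thus $|Y|\le C\sqrt{y/p}$ except with probability $2e^{-x}81^{-d}$.

The unit sphere has a $1/4$-net with at most $9^d$ points, and the supremum of the absolute value of a quadratic form is at most twice its maximum on this net \cite[Chapter 4]{Ver}. Taking $a_j=1$ and a union bound over $e$ proves (a). For (b), take $a_j=v^T\Lambda_jv$ with $\|v\|=1$. Now $Y$ is a quadratic form in $e$ and, separately, in $v$. A union bound over pairs of net points and two uses of the net inequality prove (b).

Part (c) follows from (a) and \eqref{eq:omega}. For (d), note that both statistics are unchanged when $v_b$ is rescaled to a unit vector $v$. By (c) and \eqref{eq:equiv}, $\|\bS(v)^{-1/2}\hat Nv\|$ differs from $\kappa(b)$ by at most $C\sqrt y\{1+\kappa(b)/\sqrt p\}$. By (b), replacing $\bS(v)$ with $\hat\bS(v)$ multiplies this norm by a factor within $C\sqrt{y/p}$ of one.
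\end{proof}

\subsection{MVMR-SPS: Theorems \ref{thm:oracle} and \ref{thm:cluster}}

We work with the target $\beta^\circ$ of Theorem~\ref{thm:cluster}. Theorem~\ref{thm:oracle} is the case $\beta^\circ=\beta^*$, in which $\kappa(\beta^\circ)=0$. Write $F=F(\beta^\circ)$, $v^\circ=v_{\beta^\circ}$ and $\bS=\bS(v^\circ)$.

\emph{Selection.} By Lemma~\ref{lem:unif}(d),
\[
\hat\kappa(\beta^\circ)=O_p(\sqrt K),\qquad \inf_{b\ \mathrm{rival}}\hat\kappa(b)\ge\{1-o_p(1)\}\kappa_n-O_p(\sqrt K).
\]
By the conditions on $t_n$, with probability tending to one $\beta^\circ$ is accepted and every rival is rejected. Every accepted vector with at most $L$ groups then has pattern $F$, so $\hat F=F$. We work on this event below.

\emph{Strength within the pattern.} Let $h\in F$ be nonzero. Among the indices with $h_k\ne0$, choose $k$ to minimize $|\beta_k^\circ/h_k|$, and put $s=\beta_k^\circ/h_k$. Since $h\in F$, we have $\beta_k^\circ\ne0$. Also $|sh_m|\le|\beta_m^\circ|$ for all $m$, so $\|sh\|\le\|\beta^\circ\|$. The vector $b=\beta^\circ-sh$ lies in $F$, has norm at most $2\|\beta^\circ\|$ and has $b_k=0$. It is therefore a rival, and \eqref{eq:equiv} gives
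\[
\kappa_n\le c_0[v_b]\le c_0[v^\circ]+c_0\frac{\|\beta^\circ\|}{\|h\|}\,[(h^T,0)^T].
\]
Here $[v^\circ]=O(1)$, $\|\beta^\circ\|=O(1)$ and $\kappa_n\to\infty$. For large $n$ we conclude that
\begin{equation}\label{eq:within}
\|Ha\|\le C[Ha]/\kappa_n\qquad\text{for all }a\in\R^L .
\end{equation}
In particular, $\cI$ and $M_g$ are nonsingular. Put $\vartheta=\sqrt K/\kappa_n+\sqrt{K/p}$, so that $\vartheta\sqrt K\to0$. Lemma~\ref{lem:unif}(c) and \eqref{eq:within} give
\begin{equation}\label{eq:jac}
\sup_{a\ne0}\frac{\|\Omega^{-1/2}(\hat N-N)Ha\|}{[Ha]}=O_p(\vartheta),\qquad \|\Omega^{-1/2}\hat Nv^\circ\|=O_p(\sqrt K).
\end{equation}

\emph{The weight matrix.} For $b=G^Ta$ we have $v_b=v^\circ-H(a-\bar\beta^\circ)$. By Lemma~\ref{lem:unif}(b) and \eqref{eq:equiv}, $c\Omega\preceq\hat\bS_0\preceq C\Omega$ with probability tending to one. The first-step objective is $O_p(\sqrt K)$ at $\beta^\circ$, and hence also at its minimizer $\tilde b=G^T\tilde a$. The triangle inequality and \eqref{eq:jac} give $[H(\tilde a-\bar\beta^\circ)]=O_p(\sqrt K)$. Then \eqref{eq:within} gives $\|\tilde b-\beta^\circ\|=O_p(\vartheta)$. The formula for $\bS(v)$ shows that
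\[
\|\Omega^{-1/2}\{\bS(v)-\bS(v')\}\Omega^{-1/2}\|\le C\|v-v'\|(\|v\|+\|v'\|).
\]
Together with Lemma~\ref{lem:unif}(b), this yields $T:=\bS^{1/2}\hat\bS_{\tilde b}^{-1}\bS^{1/2}=I+O_p(\vartheta)$ in operator norm.

\emph{Normality.} Put
\[
Q=\bS^{-1/2}NH\cI^{-1/2},\qquad \hat Q=\bS^{-1/2}\hat NH\cI^{-1/2},\qquad \eta=\bS^{-1/2}\hat Nv^\circ .
\]
Then $Q^TQ=I$. By \eqref{eq:jac}, $\|\hat Q-Q\|=O_p(\vartheta)$ and $\|\eta\|=O_p(\sqrt K)$. Hence $\cI^{-1/2}\hat\cI\,\cI^{-1/2}=\hat Q^TT\hat Q=I+O_p(\vartheta)$, and the normal equations give
\[
\cI^{1/2}(\hat a-\bar\beta^\circ)=(\hat Q^TT\hat Q)^{-1}\hat Q^TT\eta=Q^T\eta+O_p(\vartheta\sqrt K).
\]
We split $\eta$ according to $\hat N=N+U+R$ and treat the three terms in turn.

Since $Nv^\circ=N(v^\circ-v_{\beta^*})=N\{(\beta^{*T},0)^T-H\bar\beta^\circ\}$, we have
\[
Q^T\bS^{-1/2}Nv^\circ=\cI^{1/2}(a^\dagger-\bar\beta^\circ),
\]
and the norm of this vector is at most $\kappa(\beta^\circ)$. Next, $Qw$ is a unit vector, so $w^TQ^T\bS^{-1/2}Uv^\circ\xrightarrow{D}N(0,1)$ by \eqref{eq:clt}. Finally, by \eqref{eq:equiv} and \eqref{eq:omega},
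\[
E\|\bS^{-1/2}Rv^\circ\|^2\le Cd\,v^{\circ T}Nv^\circ/p=O(K/\sqrt p)\to0 .
\]
This proves part 2 with center $a^\dagger$, which equals $\bar\beta^*$ when $\beta^\circ=\beta^*$.

\emph{Comparison with the oracle.} The matrix $\bS^{1/2}H(H^T\bS H)^{-1}H^T\bS^{1/2}$ is an orthogonal projection. For $\beta^\circ=\beta^*$ this gives $\bS^{-1}\succeq H\bV_g^{-1}H^T$. Since $H^TNH=M_g$, we obtain $\cI\succeq M_g\bV_g^{-1}M_g$. \qed

\subsection{The sharp threshold: Theorem \ref{thm:sharp} and Corollary \ref{cor}}

Write $\ell=\ell_n$ and $\alpha=\alpha_n$, and note that $\ell\to\infty$.

\begin{proof}[Proof of part 1]
Let $\beta\in\Theta$ be the true effect under an arbitrary design, so that $\hat Nv_\beta=Uv_\beta$. Fix $\theta\in(0,1)$ and a $\theta$-net of the unit sphere with at most $(3/\theta)^d$ points. Apply \eqref{eq:clt} to each net point with $x=\ell+\log4+d\log(3/\theta)=\{1+o(1)\}\ell$. With probability at least $1-\alpha/2$,
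\[
\|\bS_\beta^{-1/2}\hat Nv_\beta\|\le\frac{\sqrt{2x}+2c_0^2x/\sqrt p}{1-\theta}=\frac{1+o(1)}{1-\theta}\sqrt{2\ell}.
\]
By Lemma~\ref{lem:unif}(b) with $x=\ell+\log8$, we have $\hat\bS_\beta\succeq\{1-o(1)\}\bS_\beta$ with probability at least $1-\alpha/2$. The $o(1)$ terms depend on neither $\beta$ nor the design. For small $\theta$ and large $n$ it follows that $P\{\hat\kappa(\beta)>t_n\}\le\alpha$. When $\beta$ is accepted, any reported pattern either equals $F(\beta)$ or has smaller dimension. So the level is $\alpha$. Consistency follows from Theorem~\ref{thm:oracle}.
\end{proof}

\begin{proof}[Proof of part 2]
We average over rotations of the instruments, as in the theory of invariant tests \cite{AMS}. Choose a rival $b$ with $\omega^2\kappa(b)^2\le(2-\epsilon/2)\ell$.

\emph{Step 1: reduction to a common covariance.} Given observations with covariance $\Lambda_0$, we can add independent $N(0,\Lambda_j-\Lambda_0)$ noise and apply the rule. Let $\psi\in[0,1]$ be the resulting conditional probability of reporting $F(\beta^*)$. It suffices to study $\psi$ in the model with common covariance $\Lambda_0$.

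Let $\kappa_0$ be the value of $\kappa(b)$ in that model. With $B=(vw^T+wv^T)/2$,
\[
w^T\bS(v)w=\sum_j\{(v^T\Lambda_jv)(w^T\zeta_j)^2+2\tr(B\Lambda_jB\Lambda_j)\}.
\]
This is at most $\omega^2$ times the same expression with $\Lambda_0$ in place of each $\Lambda_j$. Hence $\kappa_0^2\le\omega^2\kappa(b)^2\le(2-\epsilon/2)\ell$.

\emph{Step 2: coordinates and averaging.} Replace each observation $z_j$ by $Az_j$, where $A\Lambda_0A^T=I$ and the last row of $A$ is proportional to $v_b^T$. The data become a $p\times d$ matrix $(X,y)$ with mean $(\Xi,\xi)$ and independent standard normal errors, where $y$ and $\xi$ are the last columns. In these coordinates, a mean matrix satisfies \eqref{eq:model} with effect $b$ exactly when its last column is zero.

For every orthogonal $p\times p$ matrix $O$, the mean $O(\Xi,\xi)$ arises from a design with effect $\beta^*$ and strength matrix $M$. The mean $O(\Xi,0)$ arises from a design with effect $b$. Let $\bar\psi(X,y)$ be the average of $\psi(OX,Oy)$ over Haar distributed $O$. Let $P_1$ and $P_0$ be the laws with means $(\Xi,\xi)$ and $(\Xi,0)$. Since $b$ is a rival, the level condition gives $E_0\bar\psi\le\alpha$. Also, $E_1\bar\psi$ is an average of success probabilities over designs with strength matrix $M$. It therefore suffices to show that $E_1\bar\psi\to0$.

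\emph{Step 3: the separation parameter.} The change of coordinates preserves $\kappa_0$ and maps $v_b$ to $A^{-T}v_b$, a multiple of $e_d$. In the new coordinates,
\[
Ne_d=\begin{pmatrix}\Xi^T\xi\\ \|\xi\|^2\end{pmatrix},\qquad
\bS(e_d)=\begin{pmatrix}\Xi^T\Xi+pI&\Xi^T\xi\\ \xi^T\Xi&\|\xi\|^2+2p\end{pmatrix}.
\]
Put $q=\xi^T\Xi(\Xi^T\Xi+pI)^{-1}\Xi^T\xi$ and $\Delta=\|\xi\|^2-q\ge0$. Block inversion gives
\[
\kappa_0^2=q+\frac{\Delta^2}{\Delta+2p}.
\]
Since $\kappa_0^2\le2\ell=o(p)$, we have $q=O(\ell)$ and $\Delta=O(\sqrt{p\ell})$. Consequently
\begin{equation}\label{eq:k0}
\|\xi\|^2=O(\sqrt{p\ell}),\qquad \kappa_0^2=q+\frac{\|\xi\|^4}{2p}+o(\ell).
\end{equation}

\emph{Step 4: the likelihood ratio.} The matrix $X$ has the same law under $P_0$ and $P_1$, has rank $K$ almost surely, and is independent of $y$. Let $\mathsf P$ be the projection onto its column space. The function $\bar\psi$ is invariant under orthogonal maps that fix this space pointwise. It therefore depends only on $X$, $\mathsf Py$ and $\rho=\|y-\mathsf Py\|^2$.

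Given $X$, the statistics $\mathsf Py$ and $\rho$ are independent. The law of $\rho$ is chi-squared with $m=p-K$ degrees of freedom, with noncentrality zero under $P_0$ and $\nu=\|\xi-\mathsf P\xi\|^2\le\|\xi\|^2$ under $P_1$. The likelihood ratio of $(X,\mathsf Py,\rho)$ is thus $\mathrm{LR}_1\mathrm{LR}_2$, where
\[
\log\mathrm{LR}_1=\xi^T\mathsf Py-\tfrac12\|\mathsf P\xi\|^2,\qquad
\mathrm{LR}_2=e^{-\nu/2}f_{m/2}(\nu\rho/4),
\]
and $f_a(s)=\sum_{k\ge0}s^k/\{k!\,a(a+1)\cdots(a+k-1)\}$. All stochastic orders below are under $P_1$.

Lemma~\ref{lem:unif}(a), applied to $X$, gives $X^TX\succeq\{1-o_p(1)\}(\Xi^T\Xi+pI)$. Hence
\[
\|\mathsf P\xi\|=\|(X^TX)^{-1/2}X^T\xi\|\le\{1+o_p(1)\}\big\{\sqrt q+\|(X-\Xi)^T\xi\|/\sqrt p\big\}.
\]
The last term has second moment $K\|\xi\|^2/p=o(\ell)$. Given $X$, $\log\mathrm{LR}_1$ is normal with mean $\|\mathsf P\xi\|^2/2$ and variance $\|\mathsf P\xi\|^2$. Therefore
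\begin{equation}\label{eq:lr1}
\log\mathrm{LR}_1\le q/2+o_p(\ell).
\end{equation}

For the second factor, comparison of coefficients gives $f_a'=f_{a+1}/a$ and $f_a=f_{a+1}+sf_{a+2}/\{a(a+1)\}$. So $g_a=f_a'/f_a$ satisfies
\[
g_a(s)=\frac1{a+sg_{a+1}(s)},\qquad 0<g_a(s)\le\frac1a\qquad(s\ge0).
\]
Let $a\to\infty$. Uniformly on any interval $0\le s\le o(a^2)$, the recursion first gives $g_{a+1}(s)=\{1+o(1)\}/a$ and then $g_a(s)=1/a-\{1+o(1)\}s/a^3$. Integrating,
\[
\log f_a(s)=\frac sa-\{1+o(1)\}\frac{s^2}{2a^3}.
\]
Now $\rho=m+\nu+O_p(\sqrt p)$ and $\nu=O(\sqrt{p\ell})=o(p)$. The expansion therefore applies with $a=m/2$ and $s=\nu\rho/4$, and
\begin{equation}\label{eq:lr2}
\log\mathrm{LR}_2=\frac{\nu(\rho-m)}{2m}-\{1+o_p(1)\}\frac{\nu^2\rho^2}{4m^3}
=\frac{\nu^2}{4m}+o_p(\ell)\le\frac{\|\xi\|^4}{4p}+o_p(\ell).
\end{equation}

\emph{Step 5: conclusion.} By \eqref{eq:k0}--\eqref{eq:lr2},
\[
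\log(\mathrm{LR}_1\mathrm{LR}_2)\le\kappa_0^2/2+o_p(\ell)\le(1-\epsilon/4)\ell+o_p(\ell).
\]
A change of measure now gives
\[
E_1\bar\psi\le P_1\{\log(\mathrm{LR}_1\mathrm{LR}_2)>(1-\epsilon/8)\ell\}+e^{(1-\epsilon/8)\ell}\alpha\longrightarrow0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The seminorm $[\cdot]$ is determined by $M$ and $\beta^*$. By \eqref{eq:equiv}, designs with the same $M$ have values of $\kappa_n$ that agree up to a constant factor. If $\kappa_n\to\infty$, apply part~1 with $\ell_n=\min(\kappa_n,\sqrt p)$ to an arbitrary sequence of such designs.

Conversely, suppose $\kappa_n$ is bounded along a subsequence, and consider rules of level $\alpha_n\to0$. They also have level $\max(\alpha_n,e^{-\sqrt p})$, and part~2 applies at this level along the subsequence.
\end{proof}

\subsection{Proposition \ref{prop} and the examples}\label{sec:pfex}

\begin{proof}[Proof of Proposition \ref{prop}]
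Let $X=W^{1/2}\Pi$ and $Z=X(I,\beta^*)$, so that $N=Z^TZ$ and $Zv_b=-Xh$. With $f(A)=I-p(A+pI)^{-1}$,
\[
[v_b]^2=(Xh)^Tf(ZZ^T)Xh,\qquad h^TJh=(Xh)^Tf(XX^T)Xh .
\]
The map $f$ preserves the semidefinite order, and $f(sA)\preceq sf(A)$ for $s\ge1$. Since $XX^T\preceq ZZ^T\preceq(1+\|\beta^*\|^2)XX^T$,
\begin{equation}\label{eq:J}
h^TJh\le[v_b]^2\le(1+\|\beta^*\|^2)h^TJh .
\end{equation}
The first claim follows from \eqref{eq:equiv}.

Let $\Delta_0$ be the smallest nonzero value of $|u^T\beta^*|$ over $u\in\cD$. If $\|h\|<\Delta_0/\sqrt2$, then $u^Tb\ne0$ whenever $u^T\beta^*\ne0$. In that case $F(b)\supseteq F(\beta^*)$, and $b$ is not a rival. So $\|h\|^2/(1+\|b\|^2)$ is bounded below over rivals. By the Cauchy--Schwarz inequality,
\[
h^TJh\ge\frac{(h^TMh)^2}{h^TMh+p\|h\|^2}\ge\frac{\mu^2}{\mu+p}\|h\|^2,
\]
which proves the second claim.
\end{proof}

\emph{Example 1.} Every rival difference $b-\beta^*$ lies in one of finitely many subspaces $F'+\R\beta^*$, where $F'$ is a pattern of dimension at most $L$. Almost every $A$ with $L+1$ rows is injective on all of them. Then $h^TMh\ge c\mu\|h\|^2$ on these subspaces, and Proposition~\ref{prop} applies.

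\emph{Example 2.} The $x_k$ are the columns of $W^{1/2}\Pi$, and $\Theta=\R^3$. Each rival has the form $b=as$ with $a\in\R$, $s\in\{0,\pm1\}^3$ and $(s_2,s_3)\ne0$. The vectors $(1,2)$ and $(s_2,s_3)$ are linearly independent, so
\[
h^TMh=p\,\big\|p^{-1/3}(as_1-1)(1,2)+a(s_2,s_3)\big\|^2\ge c\,p^{1/3}(1+a^2).
\]
The nonzero eigenvalues of $M$ are at least $p$, so $M/2\preceq J\preceq M$. Proposition~\ref{prop} gives $\kappa_n^2\asymp p^{1/3}$, with the upper bound coming from $b=0$. By \eqref{eq:equiv} and \eqref{eq:J}, $\cI\asymp[v_0]^2\asymp p^{1/3}$. On the other hand, $M_g=5p^{1/3}$ and $\bV_g\asymp p$. The $Q$ statistic at $b=0$ is $\chi^2_p$ with noncentrality $5p^{1/3}$, which is negligible relative to its standard deviation.

\emph{Example 3.} Let $\Theta$ be the space of vectors that are constant on clusters. Both $\Theta$ and $\Theta^\perp$ are invariant under $M$. The eigenvalues of $M$ are at least $\mu$ on $\Theta$ and at most $\max_k\nu_k$ on $\Theta^\perp$. Since $\beta^*-\beta^\circ\in\Theta^\perp$, Proposition~\ref{prop} gives $\kappa(\beta^\circ)\le C\max_k\nu_k/\sqrt p$. For $b\in\Theta$,
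\[
(b-\beta^*)^TJ(b-\beta^*)\ge(b-\beta^\circ)^TJ(b-\beta^\circ).
\]
The argument for the second claim of Proposition~\ref{prop} then gives $\kappa_n\ge c\mu/\sqrt{\mu+p}$, and Theorem~\ref{thm:cluster} applies. Finally, Lemma~\ref{lem:unif}(a) and $M_{kk}\ge\mu$ give
\[
|\hat M_{km}-M_{km}|=O_p(p^{-1/2})\sqrt{(M_{kk}+p)(M_{mm}+p)}=o_p\big(\sqrt{M_{kk}M_{mm}}\big).
\]
So the debiased correlations $\hat M_{km}/(\hat M_{kk}\hat M_{mm})^{1/2}$ are consistent, and thresholding them recovers $\Theta$ with probability tending to one.

\subsection{MVMR-PACS: Theorem \ref{thm:pacs}}

We solve the problem restricted to the true pattern and then verify that the solution is a global minimizer, as in the primal-dual witness method \cite{Wai}. Write $F=F(\beta^*)$, $\cD_0=\{u\in\cD:u^T\beta^*=0\}$ and $\|h\|_M^2=h^TMh$. Since $\mu_g\le K\mu_{\max}$, the two conditions on $\lambda_n$ imply $\delta_n\to0$.

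\emph{Step 1: error bounds.} Let $X=W^{1/2}\Pi$, and let $\mathcal E$ have rows $(\hat\gamma_j-\gamma_j)^T/\sigma_{Yj}$. Then
\[
\hat M-M=X^T\mathcal E+\mathcal E^TX+\{\mathcal E^T\mathcal E-E(\mathcal E^T\mathcal E)\}.
\]
The last term is $O_p(\sqrt p)$. The projection of $\mathcal E$ onto the column space of $X$ is $O_p(1)$, because that space has dimension at most $K$. Uniformly in $h$ and $h'$,
\begin{equation}\label{eq:bil}
|h'^T(\hat M-M)h|\le O_p(1)\big(\|h'\|_M\|h\|+\|h'\|\|h\|_M+\sqrt p\,\|h'\|\|h\|\big).
\end{equation}
It follows that $\hat M\succeq M/2-O_p(\sqrt p)I$. Adding an $O_p(\sqrt p)$ multiple of $I$ thus makes $\hat M$ positive semidefinite, so $D=\hat M_+-\hat M=O_p(\sqrt p)$. Hence \eqref{eq:bil} also holds for $\hat M_+$. If $\mu_{\min}/\sqrt p\to\infty$, then $D=0$ with probability tending to one.

The score $\xi=\hat m-\hat M\beta^*$ consists of the first $K$ entries of $Uv_{\beta^*}$. By \eqref{eq:equiv}, $(M+pI)^{-1/2}\xi=O_p(1)$.

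\emph{Step 2: the weights.} Let $A=M+\phi_nI$ and $\nu=\mu_{\min}+\phi_n$. By \eqref{eq:bil},
\[
(\hat M_++\phi_nI)^{-1}=A^{-1/2}\{I+O_p(\delta_n)\}A^{-1/2}.
\]
Also $\|A^{-1/2}\|=\nu^{-1/2}$, $\phi_n\le\nu$ and $\|A^{-1/2}(\xi-D\beta^*)\|=O_p(\sqrt{1+p/\nu})$. These bounds hold for any, possibly random, $\phi_n$. Therefore
\[
\tilde\beta-\beta^*=(\hat M_++\phi_nI)^{-1}(\xi-D\beta^*-\phi_n\beta^*)=O_p(\delta_n).
\]
Thus $1/w_u=O_p(\delta_n^\tau)$ for $u\in\cD_0$, and $w_u=O_p(1)$ otherwise.

\emph{Step 3: the restricted solution.} Put $z=\sum_{u\notin\cD_0}w_u\,\mathrm{sign}(u^T\beta^*)u=O_p(1)$, and define
\[
r=\xi-D\beta^*-\lambda_nz,\qquad a=(G\hat M_+G^T)^{-1}Gr,\qquad h=G^Ta,\qquad \check\beta=\beta^*+h .
\]
By \eqref{eq:bil} and $\mu_g/\sqrt p\to\infty$, we have $M_g^{-1/2}G\hat M_+G^TM_g^{-1/2}\xrightarrow{P}I$. Also $M_g^{-1/2}Gr=O_p(\sqrt{1+p/\mu_g})$. Hence
\begin{equation}\label{eq:h}
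\|h\|_M=O_p\big(\sqrt{1+p/\mu_g}\big),\qquad \|h\|=O_p\big(\sqrt{\mu_g+p}/\mu_g\big)=o_p(1).
\end{equation}
With probability tending to one, $u^T\check\beta$ and $u^T\beta^*$ have the same sign for all $u\in\cD$, so that $F(\check\beta)=F$.

\emph{Step 4: global optimality.} The vector $g=\hat M_+h-r$ satisfies $Gg=0$. It therefore lies in $F^\perp$, the span of $\cD_0$. By \eqref{eq:bil}, $\|\hat M_+\|=O_p(\mu_{\max})$, and so
\[
\|\hat M_+h\|^2\le\|\hat M_+\|\,h^T\hat M_+h=O_p(s_n^2).
\]
Since $\|r\|=O_p(\sqrt{\mu_{\max}+p})=O_p(s_n)$, we get $\|g\|=O_p(s_n)$. Convexity of the absolute value gives, for every $x\in\R^K$,
\begin{align*}
\mathcal L(\check\beta+x)-\mathcal L(\check\beta)
&\ge\tfrac12x^T\hat M_+x+g^Tx+\lambda_n\sum_{u\in\cD_0}w_u|u^Tx|\\
&\ge\tfrac12x^T\hat M_+x+\sum_{u\in\cD_0}(\lambda_nw_u-C\|g\|)\,|u^Tx| .
\end{align*}
Because $\lambda_n\delta_n^{-\tau}/s_n\to\infty$, all coefficients in the last sum are positive with probability tending to one. The sum is then positive for $x\notin F$, and the quadratic term is positive for nonzero $x\in F$. So $\check\beta$ is the unique minimizer, which proves part~1.

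\emph{Step 5: normality.} We have
\[
M_ga=G\xi-GD\beta^*-\lambda_nGz-G(\hat M_+-M)h,
\]
and $\bV_g\succeq c(M_g+pI)$ by \eqref{eq:equiv}. Multiply this identity by $\bV_g^{-1/2}$. The first term converges to $N(0,I_L)$ by \eqref{eq:clt}, since $\bV_g^{-1/2}H^T\bS_{\beta^*}^{1/2}$ has orthonormal rows. The third term is $O_p(\lambda_n/\sqrt{\mu_g+p})=o_p(1)$. The fourth is $O_p(\|h\|+\|h\|_M/\sqrt p)=o_p(1)$, by \eqref{eq:bil} and \eqref{eq:h}. The second is $o_p(1)$ if $\mu_g/p\to\infty$, and it vanishes with probability tending to one if $\mu_{\min}/\sqrt p\to\infty$. This proves the claim for the minimizer.

On the event of correct selection, the refitted estimate is $\check a=(G\hat MG^T)^{-1}G\hat m$. Steps 3 and 5 apply to it with $D=0$ and $\lambda_n=0$, which completes part~2. \qed

\end{document}
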